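# The number of agents needed for bounded regret with i.i.d. arm features: a sharp exponent under density bounds on the agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-agent bandits with $d$-dimensional linear rewards, bounded regret is possible once each of the $K$ arms is optimal for $d+1$ agents. Kang and Kumar showed that order $K(d+\ln K)$ agents suffice if the agents' optimal arms are independent and uniform. We study the case where the feature vectors themselves are i.i.d., for fixed $d\ge2$. If the direction of an agent's feature vector has a bounded density, then **every** atomless arm distribution requires
$$\Omega\big(K^{1+1/(2d-2)}\big)$$
agents. With asymptotically fewer agents and Gaussian noise, any consistent policy has $\Omega(\log T)$ regret with high probability, even if it knows both distributions. If the density is also bounded below on some spherical cap, we construct an arm distribution that matches this population size up to a polylogarithmic factor. For isotropic agents, arms drawn uniformly from the sphere need $\Theta(K^{1+1/d})$ agents, which is polynomially worse when $d\ge3$.

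**Keywords:** Multi-agent bandit, Bounded regret, Lower bound, Quantitative Helly theorem

## 1. Introduction

A diverse population can make exploration unnecessary in the long run. If each arm is the favorite of enough agents, their rewards reveal its feature vector to everyone else [Hao et al. (2020); Wu et al. (2020); Papini et al. (2021)]. This condition involves the unknown optimal arms, so one would like to replace it by a requirement on the population size. Kang and Kumar (2022) do so with a coupon-collector argument, assuming that the agents' optimal arms are independent and uniform. When the arm features are i.i.d., each agent's optimal arm is indeed uniform, by symmetry. The optimal arms need not be independent, however, because all agents face the same arms.

In this paper, we determine the cost of this dependence in fixed dimension $d\ge2$. For agents whose directions have a bounded density, no atomless arm distribution attains the coupon-collector rate. If the density is also bounded below on some cap, the best possible population size is $K^{1+1/(2d-2)}$ up to logarithmic factors. We obtain this from bounds on the number of arms that lack agents. With $N$ agents, the coupon-collector model leaves a fraction of about $e^{-N/K}$ of the arms unused. Here the best possible decay is $(K/N)^{2d-2}$, again up to logarithms.

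The lower bound rests on a geometric fact. The directions that prefer a given arm form a convex cone, and only $2d-2$ rival arms are needed to determine its solid angle up to a constant factor. A large sample of arms therefore contains many small groups in which one member has almost no audience, and a random subsample retains some of these groups. For the construction, we make the boundaries between arms almost exactly parallel to coordinate hyperplanes. An arm's audience then contains a box in $d-1$ dimensions, and it takes two close rivals to shorten any one side of the box.

## 2. The problem setting

Let $A=\{1,\dots,N\}$ be the agents and $M=\{1,\dots,K\}$ the arms, with $K\ge2$. Agent $j$ has a known feature vector $\alpha^{(j)}\in\mathbb R^d$, and arm $m$ has an unknown feature vector $\beta_m\in\mathbb R^d$. A pull returns $\alpha^{(j)}\cdot\beta_m$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. Agents arrive according to independent renewal processes whose inter-arrival times are positive and have finite means. Arrivals are independent of features and noise. We write $R(T)$ for the expected regret up to time $T$, summed over the agents and conditional on the features. Throughout,
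$$d\ge2,\qquad D:=d-1,\qquad w:=2d-2 .$$

All feature vectors are independent. Agent features have distribution $\pi$ on $\mathbb R^d\setminus\{0\}$, and arm features have an atomless distribution $\nu$. We assume that $\alpha^{(j)}/|\alpha^{(j)}|$ has a density $\varphi$ with respect to the uniform distribution on the sphere. Almost surely, then, no agent is indifferent between two arms and any $d$ agent vectors are linearly independent, as Kang and Kumar require. We use two conditions on $\varphi$.

- **(D1)** $\varphi\le B$ for some constant $B$.
- **(D2)** $\varphi$ is bounded away from zero on some spherical cap.

Both hold for every nondegenerate Gaussian distribution and for the uniform distribution on a bounded open set. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and $\pi$ and may change between lines.

Let $A_m$ be the set of agents whose optimal arm is $m$. The condition of Kang and Kumar (2022) is
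$$|A_m|\ge d+1\qquad\text{for all } m\in M. \tag{1}$$
Their Theorems 6 and 7 derive bounded regret from (1) for sub-Gaussian and exponential inter-arrival times. In the exponential case this also follows from Hao et al. (2020, Theorem 3.9): with finitely many i.i.d. contexts, LinUCB has bounded regret when the optimal features span the parameter space. We use these results only to interpret (1).

Define
$$U:=|\{m: A_m=\emptyset\}|,\qquad W:=|\{m:|A_m|\le d\}| .$$
Condition (1) says that $W=0$. Our lower bounds concern $U$, so they also apply to any weakening of (1) that still asks for one agent per arm.

Call a policy *consistent* if, for almost every draw of the features, $R(T)=o(T^a)$ for every $a>0$. The policy may depend on $\pi$, $\nu$ and the agent features. The following lemma is the usual argument of Lai and Robbins (1985).

**Lemma 1.** *Fix a consistent policy. For almost every draw of the features, each arm with $A_m=\emptyset$ is pulled $\Omega(\log T)$ times in expectation. In particular, $R(T)=\Omega(\log T)$ almost surely on $\{U\ge1\}$.*

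Let $N^*(K,\nu)$ be the least $N$ for which (1) has probability at least $1/2$, or $\infty$ if there is none. Theorem 2 is our main result.

**Theorem 2.**

*(a) Assume (D1). For all $K,N$ and every atomless $\nu$, which may depend on $K$ and $N$,*
$$P(U=0)\le 6\exp\big(-cK^{2d-1}/N^{2d-2}\big).$$
*Hence $N^*(K,\nu)\ge cK^{1+1/(2d-2)}$. If $K\to\infty$ and $N=o(K^{1+1/(2d-2)})$, any consistent policy has $R(T)=\Omega(\log T)$ with probability tending to one.*

*(b) Assume (D2). There is one compactly supported atomless distribution $\nu_0$ such that, for all $K\ge2$,*
$$N^*(K,\nu_0)\le CK^{1+1/(2d-2)}(\ln K)^{2d-1}.$$

Section 3 develops part (a), and Section 4 develops part (b). Proofs not given in the text are in Appendix A.

## 3. A lower bound for every arm distribution

For a finite set $\mathcal S\subset\mathbb R^d$ and $b\in\mathcal S$, let
$$Z(b;\mathcal S):=\{x: x\cdot(b-b')\ge0\ \text{ for all } b'\in\mathcal S\}.$$
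We call $\pi(Z(b;\mathcal S))$ the *share* of $b$ in $\mathcal S$. Enlarging $\mathcal S$ can only decrease it. If $p_m$ is the share of $\beta_m$ among the $K$ arms, then $|A_m|$ is $\mathrm{Binomial}(N,p_m)$ given the arms.

Let $\operatorname{ang}(Z)$ be the fraction of the unit ball $\mathbb B$ that lies in a cone $Z$. Then $\sum_{b\in\mathcal S}\operatorname{ang}(Z(b;\mathcal S))=1$, and (D1) gives $\pi(Z)\le B\operatorname{ang}(Z)$.

The first step is a version for cones of the quantitative Helly theorem of Bárány et al. (1982). Its proof adapts the maximal-simplex argument of Ivanov and Naszódi (2022) and Almendra-Hernández et al. (2022).

**Lemma 3.** *Let $d\ge3$ and $H:=(6d^2)^d$. For a finite nonempty set $F$ of nonzero vectors, put $F^*:=\{x: f\cdot x\ge0\text{ for all } f\in F\}$. There is $G\subseteq F$ with $|G|\le 2d-2$ and*
$$\operatorname{ang}(G^*)\le H\operatorname{ang}(F^*).$$

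The next lemma converts small shares into unused arms. Extend the arms to an infinite i.i.d. sequence. Let $J_k$ be the number of $m\le k$ for which the share of $\beta_m$ in $\{\beta_1,\dots,\beta_k\}$ is at most $1/(8N)$.

**Lemma 4.** *If $K'$ is a nonnegative random integer with mean $K/2$, independent of the arms, then $E[2^{-U}]\le2E[e^{-J_{K'}/2}]$.*

**Proof.** Condition on the arms. Let $X$ count the agents whose optimal arm is one of the $J_K$ arms with small share. Then $U\ge J_K-X$, and $X$ is binomial with mean at most $J_K/8$. The conditional expectation of $2^{-U}$ is therefore at most $2^{-J_K}e^{J_K/8}\le e^{-J_K/2}$.

The sequence $J_k$ is nondecreasing, and $P(K'\le K)\ge1/2$ by Markov's inequality. Hence $E[e^{-J_{K'}/2}]\ge\frac12E[e^{-J_K/2}]$. ∎

**Theorem 5.** *Assume (D1), let $N\ge K$, and put $\Lambda:=K\,(K/(BN))^{w}$. There is $c>0$, depending only on $d$, such that for every atomless $\nu$,*
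$$E[2^{-U}]\le6e^{-c\Lambda}.$$
*In particular, $P(U\le c\Lambda/2)\le6e^{-c\Lambda/2}$.*

## 4. Construction of the lexicographic arm distribution

Assume (D2) and let $\mathcal X:=[-4,4]^D$. Choose an invertible linear map $\Gamma$ such that $\Gamma(x,1)$ points into the cap of (D2) for every $x\in\mathcal X$. The map $x\mapsto\Gamma(x,1)/|\Gamma(x,1)|$ is a smooth embedding of a compact cube into the sphere. Thus, for every Borel set $V\subseteq\mathcal X$,
$$\pi\{t\,\Gamma(x,1):x\in V,\ t>0\}\ge c\operatorname{vol}(V). \tag{2}$$
We specify an arm $\beta$ by the affine function $x\mapsto\beta\cdot\Gamma(x,1)$.

Fix an integer $q\ge0$ and put $K_0:=2^{qD}$. The choice $q=0$ suffices for Theorem 2. For integers $r\ge0$, define
$$g_r:=2^{-q}\,\psi\big((r-q)_+\big),\qquad\text{where }\ \psi(k):=2^{-k}(1+k)^{-2}.$$
The sequence $g_r$ is nonincreasing, $g_0\le1$, and $\sum_r2^rg_r<3$.

Put $t_r:=\sum_{s>r}2^{s-r-1}g_s$ for $r\ge-1$, and $a_r:=g_r+t_r$ for $r\ge0$. Since $t_{r-1}=a_r+t_r$ and $t_r\to0$, we have $t_r=\sum_{s>r}a_s$. Therefore
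$$a_r-\sum_{s>r}a_s=g_r,\qquad \sum_{r\ge0}a_r<3. \tag{3}$$

A *position* is a pair $(r,i)$ with $r\ge0$ and $1\le i\le D$. We call $r$ its *generation*, and we order positions lexicographically. For a string $\omega=(\omega_{r,i})$ of signs $\pm1$, let
$$z_{r,i}(\omega):=\sum_{s<r}a_s\omega_{s,i},\qquad y_i(\omega):=\sum_{s\ge0}a_s\omega_{s,i}.$$
The point $y(\omega)$ lies in a product of fat Cantor sets, and $z_{r,i}(\omega)$ is the center of a gap.

Give the first position the weight $\delta_{0,1}=1$, and give the position following $(r,i)$ the weight $\delta_{r,i}\,g_r/30$. The arm associated with $\omega$ is the affine function
$$u_\omega(x):=\sum_{(r,i)}\delta_{r,i}\,\omega_{r,i}\,\big(x_i-z_{r,i}(\omega)\big). \tag{4}$$
Let $\nu_q$ be the distribution of this arm when the signs are independent and fair. The coefficients in (4) converge absolutely and are uniformly bounded, so $\nu_q$ has compact support.

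Lemma 6 shows that a condition on a single coordinate guarantees that one arm beats another.

**Lemma 6.** *Suppose that $\omega$ and $\omega'$ first differ at $(r,i)$. If $x\in\mathcal X$ and $\omega_{r,i}(x_i-y_i(\omega))\ge-g_r/2$, then $u_\omega(x)>u_{\omega'}(x)$.*

**Proof.** The terms of (4) before $(r,i)$ agree for the two strings, and so does $z_{r,i}$. By (3), $\omega_{r,i}(y_i(\omega)-z_{r,i}(\omega))\ge g_r$. Position $(r,i)$ therefore contributes at least $\delta_{r,i}g_r$ to $u_\omega(x)-u_{\omega'}(x)$.

The later weights sum to at most $\delta_{r,i}g_r/29$, and each factor $|x_j-z_{s,j}|$ is at most $7$. The later terms thus change the difference by at most $14\,\delta_{r,i}g_r/29$. ∎

Taking $x=y(\omega)$ shows that distinct strings give distinct arms. Hence $\nu_q$ is atomless.

### 4.1 Analysis of the lexicographic distribution

Lemma 7 explains the exponent. Up to logarithmic corrections, halving an arm's share costs a factor $2^{-w}$ in probability.

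**Lemma 7.** *Assume (D2), and let $\nu=\nu_q$ and $K\ge K_0$. There is a nonnegative integer-valued function $Y$ of the arms such that*
$$p_1\ge\frac{c}{K_0}\,2^{-Y}(1+Y)^{-w},\qquad P(Y=s)\le(s+1)^{D-1}\Big(\frac K{K_0}\Big)^{w}2^{-ws}\quad(s\ge0).$$

**Theorem 8.** *Assume (D2), and let $\nu=\nu_q$ and $N\ge K\ge K_0$. Then*
$$E[W]\le CK\Big(\frac KN\Big)^{w}\Big(\ln\frac{eN}{K_0}\Big)^{w(w+1)},$$
*where $C$ does not depend on $q$.*

For a given $K$, we may choose $q$ with $K_0\le K<2^DK_0$. The logarithm is then of order $\ln(eN/K)$. Under (D1) and (D2), Theorems 5 and 8 therefore identify the optimal power of $K/N$ even when the number of agents per arm stays bounded as $K\to\infty$.

For comparison, consider arms drawn uniformly from the sphere, as in the simulation of Kang and Kumar (2023). There, $d$ rivals suffice to surround an arm.

**Theorem 9.** *Suppose that $\varphi$ is bounded above and away from zero on the whole sphere, and that $\nu$ is uniform on the unit sphere. For $N\ge K\ge d+1$,*
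$$E[2^{-U}]\le2\exp\big(-cK(K/N)^d\big),\qquad E[W]\le CK(K/N)^d .$$
*Consequently, $N^*(K,\nu)=\Theta(K^{1+1/d})$.*

For example, with isotropic agents in dimension three, the uniform distribution needs order $K^{4/3}$ agents. The optimum is $K^{5/4}$ up to logarithms.

## 5. Concluding remarks

Under (D1) and (D2), the best population exponent for i.i.d. arms is $1+1/(2d-2)$. This does not contradict Theorem 1 of Kang and Kumar (2022), whose hypothesis can hold for designed arms, such as a regular polygon facing isotropic agents. It shows that in fixed dimension, under (D1), their conclusion extends to no i.i.d. model of the arms, and it measures how close one can come.

The nearest bandit results are the constant-regret conditions of Hao et al. (2020), Wu et al. (2020) and Papini et al. (2021), which take diversity as a property of a given instance. The only earlier population bounds for (1) that we know are those of Kang and Kumar (2022, 2023). The latter paper notes that non-uniform preferences may require more agents, without quantifying the increase.

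On the geometric side, the quantitative Helly theorems cited in Section 3 select $2d$ halfspaces for a convex body in $\mathbb R^d$. Our exponent requires the count $2d-2$ for solid angles of arbitrary cones, which is why we prove Lemma 3. The thinning step in Theorem 5 follows the method of Clarkson and Shor (1989). Calka and Chenavier (2014) showed that the smallest circumradius in a Poisson–Voronoi tessellation comes from a simplicial cluster, and Theorem 9 exhibits the same mechanism for volume. Leroux et al. (2025) study the related problem of the smallest facet of a random polytope inscribed in the sphere. Those two works fix a uniform distribution, whereas Theorem 2 optimizes over all atomless distributions.

We have not determined the correct power of the logarithm for $d\ge3$, or the best exponent when arms must have unit norm. Also, arms of $\nu_q$ with a long common prefix have very close rewards. Our results concern whether regret is bounded, and we make no claim about the size of the bound.

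## References

V. H. Almendra-Hernández, G. Ambrus, and M. Kendall. Quantitative Helly-type theorems via sparse approximation. arXiv:2108.05745, 2022 version.

I. Bárány, M. Katchalski, and J. Pach. Quantitative Helly-type theorems. *Proceedings of the American Mathematical Society*, 86(1):109–114, 1982.

P. Calka and N. Chenavier. Extreme values for characteristic radii of a Poisson–Voronoi tessellation. *Extremes*, 17:359–385, 2014.

K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.

B. Hao, T. Lattimore, and C. Szepesvári. Adaptive exploration in linear contextual bandit. In *AISTATS*, 2020.

G. Ivanov and M. Naszódi. A quantitative Helly-type theorem: containment in a homothet. *SIAM Journal on Discrete Mathematics*, 36(2):951–957, 2022.

H. Kang and P. R. Kumar. Bounded regret in multi-agent bandit settings with linear contextual rewards. Manuscript, 2022.

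E. H. Kang and P. R. Kumar. Bounded (O(1)) regret recommendation learning via synthetic controls oracle. arXiv:2301.12571, 2023.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1):4–22, 1985.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

B. Leroux, L. Rademacher, C. Schütt, and E. M. Werner. Expected extremal area of facets of random polytopes. arXiv:2501.08614, 2025.

M. Papini, A. Tirinzoni, M. Restelli, A. Lazaric, and M. Pirotta. Leveraging good representations in linear contextual bandits. In *ICML*, 2021.

W. Wu, J. Yang, and C. Shen. Stochastic linear contextual bandits with diverse contexts. In *AISTATS*, 2020.

## Appendix A. Proof of Lemmas and Theorems

**Proof of Lemma 1.** Replace $\beta_m$ by an independent copy $\beta_m'$. The new instance has the same distribution, so almost surely it has no ties and the policy has subpolynomial regret on it.

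Since ties have probability zero, for almost every $\alpha^{(1)}$ the law of $\alpha^{(1)}\cdot\beta_1$ is atomless. Hence, given almost any original instance, the event $\alpha^{(1)}\cdot\beta_m'>\max_k\alpha^{(1)}\cdot\beta_k$ has positive probability. We can therefore fix $\beta_m'$ so that $m$ becomes the unique optimal arm of agent 1, and the regret $R'(T)$ on the new instance is subpolynomial.

Suppose that $A_m=\emptyset$ in the original instance. By the law of large numbers, there is $\gamma>0$ such that, for large $T$, agent 1 arrives at least $\gamma T$ times by time $T$ with probability at least $1/2$. Let $Q$ and $Q'$ be the laws of the history up to $T$ in the two instances, conditioned on this event. Let $n_m(T)$ be the expected number of pulls of $m$ in the original instance. The chain rule for relative entropy gives
$$\mathrm{KL}(Q,Q')\le2\kappa\, n_m(T),\qquad \kappa:=\max_j\frac{(\alpha^{(j)}\cdot(\beta_m-\beta'_m))^2}{2\sigma^2}.$$

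Let $\mathcal E$ be the event that agent 1 pulls $m$ on at least half of its visits. The Bretagnolle–Huber inequality [Lattimore and Szepesvári (2020), Theorem 14.2] gives
$$\tfrac12e^{-\mathrm{KL}(Q,Q')}\le Q(\mathcal E)+Q'(\mathcal E^c)=O\Big(\frac{R(T)+R'(T)}T\Big)\le T^{-1+o(1)}.$$
Thus $\liminf_T n_m(T)/\ln T\ge1/(2\kappa)$. Every pull of $m$ incurs a positive gap, and there are finitely many agents. ∎

**Proof of Lemma 3.** If $F^*$ has empty interior, then $0\in\operatorname{conv}F$ by separation. By Carathéodory's theorem, $0\in\operatorname{conv}G$ for some $G\subseteq F$ with $|G|\le d+1\le2d-2$. Then $G^*$ lies in a hyperplane, and we are done.

Otherwise, let $z$ be the centroid of the convex body $Q:=F^*\cap\mathbb B$. Rescale the elements of $F$ so that $f\cdot z=1$. We use two standard facts.

First, the Minkowski–Radon inclusion says that $z-(x-z)/d\in Q$ for every $x\in Q$. Consequently,
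$$h\cdot x\le(d+1)\,h\cdot z\quad\text{for all }x\in Q,\text{ whenever the functional } h \text{ is nonnegative on }F^*. \tag{5}$$

Second, Moreau's decomposition says that the Euclidean projection $u$ of a vector $h$ onto $F^*$ satisfies
$$u=h+\sum_{f\in F}\lambda_ff,\qquad\lambda_f\ge0,\qquad\lambda_f\,(f\cdot u)=0. \tag{6}$$
If $h$ is a nonempty sum of elements of $F$, then (6) shows that the functional $u$ is nonnegative on $F^*$, that $u\cdot z>0$, and that $|u|^2=h\cdot u$.

*Step 1: a short reference vector.* Apply (6) to any $h\in F$. Then apply (5) to the functional $u$ at the point $u/|u|\in Q$. This gives $|u|\le(d+1)\,u\cdot z$, so $|z|\ge1/(d+1)$. The vector $v:=z/|z|^2$ thus satisfies $v\cdot z=1$ and $|v|\le d+1$.

*Step 2: the first $d-1$ constraints.* The vectors $f-v$, for $f\in F$, lie in $z^\perp$. Let $k\le d-1$ be the dimension of their span. If $k=0$, a single constraint defines $F^*$. Otherwise, choose $f_1,\dots,f_k\in F$ to maximize the $k$-dimensional volume spanned by the vectors $f_i-v$. By Cramer's rule, every $f\in F$ can be written as
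$$f=v+\sum_{i=1}^k\xi_i(f_i-v),\qquad|\xi_i|\le1. \tag{7}$$

*Step 3: the other $d-1$ constraints.* Apply (6) to $h:=f_1+\dots+f_k$. The vectors with $\lambda_f>0$ lie in the $(d-1)$-dimensional space $u^\perp$. By Carathéodory's theorem for cones, we may assume that there are at most $d-1$ of them. Let $G$ consist of these vectors and $f_1,\dots,f_k$.

For $x\in G^*\cap\mathbb B$, (6) and (5) give
$$\sum_{i=1}^k|f_i\cdot x|=h\cdot x\le u\cdot x\le|u|=h\cdot\frac u{|u|}\le(d+1)k .$$
By (7), $|f\cdot x|\le(2k+1)(d+1)\le3d^2$ for every $f\in F$. Hence the map $x\mapsto\frac12\big(z+x/(3d^2)\big)$ sends $G^*\cap\mathbb B$ into $Q$. Comparing volumes proves the lemma. ∎

**Proof of Theorem 5.** Draw $n\ge K$ independent points from $\nu$. They are almost surely distinct. Retain each independently with probability $\rho:=K/(2n)$. The retained points form an i.i.d. sample whose size $K'$ is binomial with mean $K/2$. Let $J$ count the retained points whose share among the retained points is at most $1/(8N)$. By Lemma 4, it suffices to prove
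$$E[e^{-J/2}]\le3e^{-c\Lambda} \tag{8}$$
for every fixed set of $n$ distinct points.

*Case $d\ge3$.* Take $n:=\lceil16BHN\rceil$. Repeat the following step while at least $n/2$ points remain.

Some remaining point $b$ has solid angle at most $2/n$ among the remaining points. Apply Lemma 3 to the vectors $b-b'$, where $b'$ ranges over the other remaining points. This gives a group consisting of $b$ and at most $w$ other points, in which the share of $b$ is at most $2BH/n\le1/(8N)$. Remove this group.

We obtain at least $n/(2w+2)$ disjoint groups. Each is retained entirely with probability at least $\rho^{w+1}$, independently of the others, and each such group contributes to $J$. Therefore
$$E[e^{-J/2}]\le\exp\Big(-(1-e^{-1/2})\frac{n\rho^{w+1}}{2w+2}\Big).$$
Since $n\rho^{w+1}=2^{-w-1}K(K/n)^w$, this proves (8).

*Case $d=2$.* Take $n:=3\lceil64BN\rceil$. Rotate so that the points have distinct first coordinates, and divide them into left, middle and right thirds. Reveal the thinning of the outer thirds. Except with probability at most $2e^{-K/6}$, both contain a retained point. Fix one such point from each.

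At least $n/6$ middle points lie weakly on the same side of the segment joining these two points, say above it. Call them candidates. The cone of a retained candidate lies in the upper half-plane, up to a null set.

Among any $k\ge4$ candidates, there is a triple in which one member's cone meets the upper half-plane in solid angle at most $2/k$. Indeed, if a candidate lies on or below the segment joining two others, this angle is zero. Otherwise all $k$ candidates are vertices of their upper hull. The $k-2$ inner vertices then have cones with disjoint interiors, each determined by its two neighbors, so one has angle at most $1/(k-2)\le2/k$.

Remove such triples while at least $n/12$ candidates remain. This gives at least $n/36$ disjoint triples. A retained triple contains a point with share at most $24B/n\le1/(8N)$. The thinning of the middle third is independent of what was revealed, so
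$$E[e^{-J/2}]\le2e^{-K/6}+\exp\big(-(1-e^{-1/2})\,n\rho^3/36\big).$$
Since $\Lambda\le K$, this proves (8).

The tail bound on $U$ follows by applying Markov's inequality to $2^{-U}$. ∎

**Proof of Lemma 7.** Let $\omega$ be the string of arm 1, and write $y=y(\omega)$. Call another arm an $(i,+)$-*rival of generation* $r$ if its string first differs from $\omega$ at $(r,i)$ and has sign $+1$ there. Define $(i,-)$-rivals in the same way. Almost surely, each other arm is a rival of exactly one type and generation.

Let $r_i^\pm$ be the largest generation of an $(i,\pm)$-rival, or $0$ if there is none. By Lemma 6 and the monotonicity of $g_r$, arm 1 is optimal throughout the box
$$\prod_{i=1}^D\Big[y_i-\tfrac12g_{r_i^-},\ y_i+\tfrac12g_{r_i^+}\Big]\subseteq\mathcal X .$$
Put $k_i:=(\min(r_i^+,r_i^-)-q)_+$ and $Y:=\sum_ik_i$. Side $i$ of the box has length at least $2^{-q-1}\psi(k_i)$. The volume is therefore at least $2^{-D}K_0^{-1}2^{-Y}(1+Y)^{-2D}$, and (2) gives the first claim.

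Now fix nonnegative integers $s_1,\dots,s_D$ with sum $s$. If $k_i=s_i>0$, there are an $(i,+)$-rival and an $(i,-)$-rival that both agree with $\omega$ on the first $D(q+s_i)$ positions. Rivals of different types are different arms, and different arms have independent strings. A union bound over the choices of these arms gives
$$P(k_i=s_i\text{ for all }i)\le\prod_{i:\,s_i>0}\big(K2^{-D(q+s_i)}\big)^2\le\Big(\frac K{K_0}\Big)^{2D}2^{-2Ds},$$
where the last step uses $K\ge K_0$. There are at most $(s+1)^{D-1}$ choices of $(s_1,\dots,s_D)$. ∎

**Proof of Theorem 8.** Markov's inequality applied to $2^{-|A_1|}$ gives, for any arm distribution,
$$E[W]=K\,P(|A_1|\le d)\le2^dK\,E[e^{-Np_1/2}]. \tag{9}$$
Put $x:=N/K_0\ge1$ and $L:=\lfloor\log_2x\rfloor$. By Lemma 7,
$$E[e^{-Np_1/2}]\le\Big(\frac K{K_0}\Big)^w\sum_{s\ge0}(s+1)^{D-1}2^{-ws}\exp\big(-cx2^{-s}(1+s)^{-w}\big).$$
The terms of the sum with $s>L$ total at most $C(L+1)^{D-1}x^{-w}$.

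For the other terms, we use
$$\sum_{s\ge0}2^{-ws}e^{-t2^{-s}}\le Ct^{-w}\qquad(t>0),$$
which follows by splitting the sum where $t2^{-s}=1$. Taking $t=cx(1+L)^{-w}$ bounds the terms with $s\le L$ by $C(L+1)^{w^2+D-1}x^{-w}$. Since $D-1\le w$ and $L+1\le2\ln(ex)$, the theorem follows from (9). ∎

**Proof of Theorem 2.** (a) If $N<K$, then $U\ge1$ surely. Otherwise, use $P(U=0)\le E[2^{-U}]$ and Theorem 5. Condition (1) implies $U=0$, which gives the bound on $N^*$. The regret statement follows from Lemma 1.

(b) Apply Theorem 8 with $q=0$ and $N=\lceil\lambda K^{1+1/w}(\ln K)^{w+1}\rceil$, where $\lambda$ is a large constant. For $K\ge2$ we have $N\ge K$ and $\ln(eN)\le C(\ln\lambda)(\ln K)$. Hence
$$P(W\ge1)\le E[W]\le C\lambda^{-w}(\ln\lambda)^{w(w+1)},$$
which is at most $1/2$ for large $\lambda$. ∎

**Proof of Theorem 9.** Choose orthonormal coordinates in which a given arm is $(0,1)\in\mathbb R^D\times\mathbb R$. Another arm at angle $\theta\in(0,\pi)$ has the form $(u\sin\theta,\cos\theta)$ with $|u|=1$. An agent $(x,t)$ weakly prefers the given arm exactly when
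$$u\cdot x\le t\tan(\theta/2). \tag{10}$$

*The bound on $U$.* Apply Lemma 4 with $K'$ Poisson of mean $K/2$. Put $r:=\eta N^{-1/D}$ for a small constant $\eta$. The sphere contains at least $cr^{-D}$ disjoint caps of radius $2r$. In each, mark the center and $d$ points at distance $r$ from it, in the directions $v_1,\dots,v_d$ of the vertices of a regular simplex. These unit vectors satisfy $\max_kv_k\cdot x\ge|x|/D$. Around each marked point, place a small cap of radius $\varepsilon r$.

Take $\varepsilon$ and $\eta$ small enough, depending on $d$, that the small caps are disjoint and the following holds. Seen from any point of the central small cap, points of the other $d$ small caps have angles $\theta_k\le2r$ and, in suitable coordinates, directions $u_k$ with $|u_k-v_k|\le1/(2D)$.

Suppose that all $d+1$ small caps contain an arm. By (10), the cone of the central arm lies in $\{(x,t):|x|\le2Dt\tan r\}$. Its share is then at most $Cr^D$, which is at most $1/(8N)$ after decreasing $\eta$.

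The small caps are occupied independently, each with probability at least $cK/N$. Thus $J_{K'}$ dominates a binomial variable with at least $cN$ trials and success probability at least $c(K/N)^{d+1}$. Lemma 4 gives the first inequality.

*The bound on $W$.* Take arm 1 as the given arm. For each other arm put $h:=\theta/4$, so that $h\le\min\{1,\tan(\theta/2)\}$. These $K-1$ variables are independent, with density at most $Ch^{D-1}$. Order them as $h_1\le h_2\le\cdots$, with corresponding directions $u_1,u_2,\dots$.

By Gram–Schmidt and changes of sign, there is an orthonormal basis $e_1,\dots,e_D$ with $u_k\cdot e_i\le0$ whenever $k\le i$. The points $0,h_2e_1,\dots,h_de_D$ satisfy every constraint (10) with $t=1$. Their convex hull lies in the unit ball and has volume $h_2\cdots h_d/D!$. Hence $p_1\ge c\,h_2\cdots h_d$.

A union bound over the $d$ nearest arms, followed by rescaling every $h_i$ by $\tau^{1/D}$, gives for all $\tau>0$
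$$P(h_2\cdots h_d\le\tau)\le C(K\tau)^d\,I,\qquad I:=\int_{\substack{0<h_1<\dots<h_d\\ h_2\cdots h_d\le1}}\ \prod_{i=1}^dh_i^{D-1}\,dh .$$
To see that $I$ is finite, integrate out $h_1$ and substitute $h_i=h_2\zeta_i$ for $i\ge3$. This gives
$$I\le\int_{[1,\infty)^{d-2}}\prod_{i\ge3}\zeta_i^{D-1}\int_0^{(\prod_i\zeta_i)^{-1/D}}h_2^{Dd-1}\,dh_2\,d\zeta\le\int_{[1,\infty)^{d-2}}\prod_{i\ge3}\zeta_i^{-2}\,d\zeta=1 .$$
Therefore $P(p_1\le\tau)\le C(K\tau)^d$, and
$$E[e^{-Np_1/2}]=\int_0^\infty e^{-t}\,P(p_1\le2t/N)\,dt\le C(K/N)^d .$$
The second inequality now follows from (9). Together, the two inequalities give $N^*(K,\nu)=\Theta(K^{1+1/d})$. ∎
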